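# Uniqueness in the least-squares problem for S-functions with monotone data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the least-squares fit of an $S$-function with known saturation level to nondecreasing, equidistant and equally weighted data with sufficiently small increments. For a smooth symmetric $S$-function with strictly log-concave derivative, such as the logistic function, the sum of squares has exactly one stationary point whenever the data rise from $1/8$ to $7/8$ of the saturation level within the middle third of the observation interval. For this class of functions the third cannot be enlarged. For the asymmetric $S$-function with known coefficient $\gamma$, the best approximation is unique if the rise from $1/10$ to $9/10$ is confined to a central part whose relative length is a small absolute multiple of $\min(\gamma,1/\gamma)$. This order is exact, and further stationary points are excluded for all such data precisely when $1/2\le\gamma\le2$.

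*Keywords:* Nonlinear least squares; Parameter estimation; Uniqueness; Logistic function

## 1. Introduction

Cumulative quantities, such as the total sales of a product or the number of cases in an epidemic, are commonly described by an $S$-function, which increases from zero to a saturation level $A$. The growth law $y'=cy[1-(y/A)^\gamma]$ (see [10,11]) leads to the asymmetric $S$-function

$$
y(t)=\frac{A}{(1+b\,\mathrm e^{-c\gamma t})^{1/\gamma}},\qquad b,c>0, \tag{1.1}
$$

with the asymmetry coefficient $\gamma>0$. The case $\gamma=1$ is the logistic function. We shall write such models in the form $A\,G(a+ct)$.

**Definition 1.1.** A function $G$ with $G(-\infty)=0$, $G(0)=\frac12$ and $G(\infty)=1$ is a *regular $S$-function* if $g=G'$ is positive and of class $C^3$, the quotient $\phi=g'/g$ is strictly decreasing, and $\int(1+u^2)|g^{(j)}(u)|\,du<\infty$ for $j=0,\dots,3$. It is *symmetric* if $g$ is even. We put $\bar G=1-G$.

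The condition $G(0)=\frac12$ only fixes the origin. The logistic function and the normal distribution function are regular and symmetric.

**Remark 1.2.** After an affine change of the parameters $\ln b$ and $c$, the function (1.1) becomes $A\,G_\gamma(a+ct)$, where

$$
G_\gamma'=h(G_\gamma),\qquad h(y)=\frac{y(1-y^\gamma)}{\min(1,\gamma)},\qquad G_\gamma(0)=\tfrac12 .
$$

This function is regular, with $\phi=h'(G_\gamma)$. Let $\Gamma=\max(\gamma,1/\gamma)$. Since $y(1-y)\le h(y)\le1$ and $|h'|\le\Gamma$, for $G=G_\gamma$ and $v\ge0$ we have

$$
\tfrac14\mathrm e^{-\Gamma v}\le g(\pm v)\le1,\qquad G(-v)\le \mathrm e^{-v},\qquad \bar G(v)\le \mathrm e^{-v}. \tag{1.2}
$$

Moreover, up to factors depending on $\gamma$,

$$
G(-v)\asymp g(-v)\asymp \mathrm e^{-\lambda_-v},\qquad \bar G(v)\asymp g(v)\asymp \mathrm e^{-\lambda_+v},\qquad \lambda_+=\gamma\lambda_->0. \tag{1.3}
$$

For known $A$ and $\gamma$, Scitovski [11] gave conditions on the data for the existence of the least-squares estimate in (1.1). The principal one is Chebyshev's inequality, which says that the linear trend of the data is increasing. His conditions were weakened in [6]. Necessary and sufficient existence criteria were obtained later in [5,7].

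Existence does not tell us whether the stationary point found by an iterative method is the best approximation. Ties between global minimizers are exceptional [9], but several local minima occur with positive probability [3], and for the logistic function their number can grow with the number of observations [1]. The general criteria for recognizing the global minimum require the residual to be small compared with the curvature or with related characteristics of the model surface (see [2,3,8]).

In this paper we prove uniqueness from the shape of the data, with no assumption on the residual. The starting point is the known fact that the squared $L^2(\mathbb R)$ distance between two distribution functions is convex in the quantile function (see [4, Lemmas 4.1 and 4.2] and the references there). This convexity is lost on a bounded interval. Our main step is to show that, at stationary points, the resulting negative boundary terms are dominated when $G$ is symmetric and the rise takes place in the middle third. Theorem 2.4 contains this result and its counterpart for (1.1). Section 3 shows in what sense they are sharp.

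Throughout, $A$ and $G$ are known, and the data are nondecreasing, equidistant and equally weighted. Their increments must not exceed a constant which depends only on $G$. That constant comes from a compactness argument, and we do not compute it.

## 2. Uniqueness of the best approximation

Let $G$ be a regular $S$-function. By a change of units we may assume that $A=1$ and that $f_i$ is observed at the time $t_i=i$, $i=1,\dots,m$. With $u_i=a+ci$, we minimize

$$
F(a,c)=\frac12\sum_{i=1}^m[G(u_i)-f_i]^2 \tag{2.1}
$$

on the set $\mathcal B=\{(a,c)\in\mathbb R^2: c>0\}$. A point of $\mathcal B$ is stationary if and only if

$$
\sum_{i=1}^m[G(u_i)-f_i]\,g(u_i)\,\ell(u_i)=0\quad\text{for every affine function }\ell. \tag{2.2}
$$

We ask for which data $F$ has a single stationary point, at which it attains its minimum.

**Example 2.1.** For the data $0,\dots,0,1,\dots,1$ the infimum of $F$ is zero and is not attained, so the increments have to be restricted. The position of the rise has to be restricted as well. In Section 3 we construct nondecreasing data with arbitrarily small increments which have two best logistic approximations.

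**Definition 2.2.** Let $0\le\eta\le\frac18$, $0<\omega<1$ and $\delta>0$. The data belong to the class $\mathcal D_m(\eta,\omega,\delta)$ if

(i) $0\le f_1\le\dots\le f_m\le1$;

(ii) $f_i\le\eta$ and $f_{m+1-i}\ge1-\eta$ whenever $i-1\le\frac12(1-\omega)(m-1)$;

(iii) $f_{i+1}-f_i\le\delta$ for $i=1,\dots,m-1$.

**Remark 2.3.** Condition (ii) confines the rise from $\eta$ to $1-\eta$ to a central part of relative length $\omega$. The data need not resemble an $S$-function. For instance, they may consist of several waves separated by long pauses.

The class is convex, and $(m-1)\delta\ge\frac34$, so that $m\to\infty$ as $\delta\to0$. The problem is invariant under the *reflection* which replaces $G(u)$ by $\bar G(-u)$ and $f_i$ by $1-f_{m+1-i}$.

**Theorem 2.4.** (I) *Let $G$ be a symmetric regular $S$-function. There is a $\delta>0$, depending only on $G$, such that for every $m$ and all data in $\mathcal D_m(\frac18,\frac13,\delta)$ the function $F$ has exactly one stationary point in $\mathcal B$. This point is the global minimizer, and the Hessian there is positive definite.*

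(II) *There is an absolute constant $\omega_0>0$ with the following property. Let $G=G_\gamma$. There are $\delta,\varepsilon>0$, depending only on $\gamma$, such that for every $m$ and all data in $\mathcal D_m(\frac1{10},\omega_0/\Gamma,\delta)$ the function $F$ has exactly one stationary point with $0<c\le\varepsilon$. This point is the unique global minimizer on $\mathcal B$, and the Hessian there is positive definite. If $\frac12\le\gamma\le2$, then $F$ has no other stationary point in $\mathcal B$.*

The proof needs four lemmas. We often use Chebyshev's inequality in the following form: two functions which are monotone in the same sense have a nonnegative covariance with respect to any probability measure. The first lemma compares $S$-functions with steps and constants, as in [11].

**Lemma 2.5.** *Let a regular $G$ and numbers $\eta,\omega$ and $\varepsilon>0$ be given. If $\delta$ is small enough, then for all data in $\mathcal D_m(\eta,\omega,\delta)$ the function $F$ attains its minimum over the half-plane $c\ge0$. All minimizers satisfy $0<c<\varepsilon$, and for fixed $m$ they lie in a compact set independent of the data.*

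**Proof.** Let $S(y)=\sum_{i<y}f_i^2+\sum_{i\ge y}(1-f_i)^2$, and let $Z$ be a random variable with distribution function $G$. Then

$$
2F(a,c)=\mathbb E\,S\Big(\frac{Z-a}{c}\Big)-\sum_{i=1}^mG(u_i)\bar G(u_i). \tag{2.3}
$$

If $M$ is the first index with $f_M\ge\frac12$, then

$$
0\le S(y)-S(M)\le2\delta(|y-M|+1)^2 .
$$

Put $V=\int G\bar G\,du$. Since $G\bar G$ is unimodal, its sum over all the points $a+ci$, $i\in\mathbb Z$, differs from $V/c$ by at most $\frac14$.

Define $c_1$ by $V/c_1=V/\varepsilon+2$. As $\delta\to0$, both $M$ and $m-M$ tend to infinity. Hence, for small $\delta$,

$$
2F(-c_1M,c_1)<S(M)-V/\varepsilon-1 .
$$

By (2.3), extended to $c=0$ by continuity, such values occur only where $\sum G(u_i)\bar G(u_i)\ge V/\varepsilon+1$. This is a compact subset of the strip $0\le c<\varepsilon$.

At a minimizer with $c=0$, the value $G(a)$ would be the mean $\bar f$ of the data. Then $\partial F/\partial c=-g(a)\sum i(f_i-\bar f)<0$ by Chebyshev's inequality, because the data are not constant. This is impossible. $\square$

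We next study a continuous form of (2.2). For $\beta\le\infty$ the quotient

$$
\frac{G(\beta)-G(u)}{g(u)}=\int_0^{\beta-u}\frac{g(u+v)}{g(u)}\,dv
$$

is strictly decreasing in $u<\beta$. In particular, $\bar G/g$ decreases and, by reflection, $G/g$ increases. Put

$$
\Lambda_x(u)=\int_x^ug(v)(v-x)\,dv\ge0 .
$$

For $x<\beta$ we then have

$$
\int_x^\beta\Lambda_x\,g\,du=\int_x^\beta[G(\beta)-G(u)]\,g(u)(u-x)\,du>\tfrac14[G(\beta)-G(x)]\,\Lambda_x(\beta). \tag{2.4}
$$

Indeed, with $T=G(\beta)-G$ the middle term is $\frac12\int_x^\beta T^2du$, and $\Lambda_x(\beta)=\int_x^\beta T\,du$. So (2.4) is Chebyshev's inequality for the strictly decreasing functions $T$ and $T/g$ with the weight $g$. We shall also use the reflected form of (2.4).

Let $-\infty\le\alpha<\beta\le\infty$, and let $f:(\alpha,\beta)\to[0,1]$ be nondecreasing. We call the triple $(\alpha,\beta,f)$ *stationary* if

$$
\int_\alpha^\beta(G-f)\,g\,\ell\,du=0\quad\text{for every affine function }\ell. \tag{2.5}
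$$

In that case $f$ is not constant. Otherwise $G-f$ would change sign at most once, and $\ell$ could be given the same signs.

**Lemma 2.6.** *Let $(\alpha,\beta,f)$ be stationary and let $\alpha<q<\beta$.*

(a) *If $G$ is symmetric, $f\le\frac18$ on $(\alpha,q)$ and $\beta-q\le2(q-\alpha)$, then $q<0$.*

(b) *There is an absolute constant $\varepsilon_0\in(0,\frac1{90})$ such that, for every regular $G$, the conditions $f\le\frac19$ on $(\alpha,q)$ and $\beta-q\le(1+\varepsilon_0)(q-\alpha)$ imply $G(q)<\frac12-\varepsilon_0$.*

*For $\alpha=-\infty$ the conditions on the lengths are regarded as fulfilled.*

**Proof.** Put $y=G(q)$, $P=y-G(\alpha)$ and $Q=G(\beta)-y$. We first show that if $f\le\eta$ on $(\alpha,q)$ and $y\ge4\eta$, then

$$
P\big(y-\eta-\tfrac12P\big)<\tfrac14Q^2. \tag{2.6}
$$

Let $z$ be the barycentre of the weight $g$ on $(q,\beta)$. Chebyshev's inequality gives $\int_q^\beta f(u)g(u)(u-z)\,du\ge0$. Hence (2.5) with $\ell=z-u$ yields

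$$
0\ge\int_\alpha^q[G(u)-\eta]g(u)(z-u)\,du+\int_q^\beta[G(\beta)-G(u)]g(u)(u-z)\,du .
$$

Write $z-u=(z-q)+(q-u)$. By the reflected form of (2.4), the first integral is at least

$$
(z-q)P\big(y-\eta-\tfrac12P\big)+\big[G(\alpha)+\tfrac14P-\eta\big]\Lambda_q(\alpha),
$$

and the last bracket is nonnegative. Since $\Lambda_q(\beta)=(z-q)Q$, the second integral exceeds $(z-q)(\frac14Q^2-\frac12Q^2)$ by (2.4). This proves (2.6).

Considering the cases $P\le\frac14$, $\frac14\le P\le\frac12$ and $P\ge\frac12$, one checks that

$$
P\big(y-\tfrac18-\tfrac12P\big)\ge\min\big(P^2,\tfrac1{16}\big)\qquad\text{if } y\ge\tfrac12,\ \ 0<P\le y. \tag{2.7}
$$

(a) Suppose that $q\ge0$. Then $y\ge\frac12$ and $Q\le\frac12$. Also $Q\le2P$, because $g(q+2v)\le g(q-v)$ for $v\ge0$. Thus (2.6) contradicts (2.7).

(b) Suppose that $y\ge\frac12-\varepsilon_0$, so that $Q\le\frac12+\varepsilon_0$. If $P\le\frac14$, the concavity of $\ln G$ gives $y+Q\le y(1-P/y)^{-1-\varepsilon_0}$, whence $Q\le(2+O(\varepsilon_0))P$. For every $P$ it follows that

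$$
\tfrac14Q^2\le\min\big(P^2,\tfrac1{16}\big)+O(\varepsilon_0)P,
$$

with an absolute constant. On the other hand, (2.7) applied to $y+\varepsilon_0$ gives

$$
P\big(y-\tfrac19-\tfrac12P\big)\ge\min\big(P^2,\tfrac1{16}\big)+\big(\tfrac1{72}-\varepsilon_0\big)P .
$$

For small $\varepsilon_0$ this contradicts (2.6). $\square$

For finite $\alpha$ and $\beta$, let $\mu$ be the probability measure on $[\alpha,\beta]$ which equals $df$ in the interior and has the atoms $f(\alpha+)$ at $\alpha$ and $1-f(\beta-)$ at $\beta$. Let $\rho$ be the signed measure obtained from $\mu$ by subtracting the mass $G(\alpha)$ at $\alpha$ and the mass $\bar G(\beta)$ at $\beta$. Integration by parts gives

$$
\int_\alpha^\beta\big[g\chi+(G-f)\chi'\big]\,du=\int\chi\,d\rho,\qquad\chi\in C^1. \tag{2.8}
$$

For a stationary triple and $\chi=g\ell^2$, the left-hand side equals $\int_\alpha^\beta[g^2+(G-f)g']\ell^2du$, which is the Hessian form of the continuous problem. The next lemma is the main step.

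**Lemma 2.7.** *Let $G$ be symmetric, and let $(\alpha,\beta,f)$ be stationary with finite $\alpha$ and $\beta$. Suppose that $f\le\frac18$ on the open first third of $(\alpha,\beta)$ and $f\ge\frac78$ on the open last third. Then $\int g\ell^2\,d\rho>0$ for every affine $\ell\not\equiv0$.*

**Proof.** By Lemma 2.6(a) and its reflection, $0$ lies inside the middle third. After a reflection we may assume that $\alpha=-R$ and $R\le\beta<2R$. The last third then begins to the left of $R$, so $\mu((R,\beta])\le\frac18$. Denote

$$
g_R=g(R),\qquad \Delta=G(R)-\tfrac12,\qquad \Delta_1=G(\beta)-\tfrac12 .
$$

Then $Rg_R\le\Delta\le\Delta_1\le2\Delta$. The monotonicity of $G/g$ and $\bar G/g$, together with $G(\alpha)=\bar G(R)$, gives

$$
G(\alpha)[g(u)-g_R]\le g_R[G(u)-G(\alpha)],\qquad u\ge\alpha, \tag{2.9}
$$

$$
G(\alpha)[g_R-g(u)]\le g_R[G(u)-G(R)]\le g_R^2(u-R),\qquad u\ge R. \tag{2.10}
$$

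If $\ell$ has no zero in $[\alpha,\beta]$, then $\ell$ or $-\ell$ is a positive combination of $u-\alpha$ and $\beta-u$. Since $\int g(u)(u-\alpha)(\beta-u)\,d\rho\ge0$, it is enough to treat $\ell=u-x$ with $x\in[\alpha,\beta]$.

Fix such an $x$, and write $\psi(u)=g(u)(u-x)^2$, $\Lambda=\Lambda_x$ and $I=\int_\alpha^\beta\Lambda g\,du$. We have the two representations

$$
\Lambda(u)=(u-x)^2\int_0^1\tau\,g(x+\tau(u-x))\,d\tau, \tag{2.11}
$$

$$
\Lambda(u)=\Lambda(0)-x\big[G(u)-\tfrac12\big]+\Lambda_0(u). \tag{2.12}
$$

For a number $\theta\in(0,2]$, to be chosen below, put $D=\psi/\theta-\Lambda$. By (2.5) and (2.8), $\int\Lambda\,d\rho=I$. Therefore

$$
\frac1\theta\int\psi\,d\rho=I+\int D\,d\rho . \tag{2.13}
$$

Furthermore,

$$
\theta D'(u)=g(u)(u-x)\big[\phi(u)(u-x)+2-\theta\big].
$$

The bracket is positive strictly between $x$ and $0$, and it decreases as $u$ moves away from this segment. So, as $u$ moves away from $x$ in either direction, $D$ starts at zero, increases strictly on a possibly degenerate interval, and then decreases.

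Suppose for the moment that

$$
D\ge0\ \text{ on }[-R,R],\qquad D(\beta)\le0. \tag{2.14}
$$

Then $D\ge D(\beta)\ge-\Lambda(\beta)$ on $[R,\beta]$. As $\frac18-\bar G(\beta)\le\frac14\Delta_1$, we obtain

$$
\int D\,d\rho\ge-G(\alpha)D(\alpha)+\big[\tfrac18-\bar G(\beta)\big]D(\beta)\ge-G(\alpha)D(\alpha)-\tfrac14\Delta_1\Lambda(\beta).
$$

By (2.12), and by (2.4) applied to $\Lambda_0$,

$$
\int_0^\beta\Lambda g\,du-\tfrac14\Delta_1\Lambda(\beta)>-\tfrac14x\Delta_1^2 .
$$

Thus, under (2.14), the expression (2.13) is positive as soon as

$$
G(\alpha)D(\alpha)\le\int_{-R}^0\Lambda g\,du-\tfrac14x\Delta_1^2 . \tag{2.15}
$$

*Case 1: $x=-d\le0$.* Choose $\theta$ so that $D(R)=0$. By (2.11), $\theta<2$. For $0\le\tau\le1$ we have $g(x+\tau(R-x))\ge g(x+\tau(-R-x))$, so (2.11) also gives $D(-R)\ge0$. Hence (2.14) holds.

Put $k=(R-d)/(R+d)$ and $\tilde\Lambda(u)=\Lambda(u)-\frac12g_R(u-x)^2$. The function $\tilde\Lambda$ is nonnegative on $[-R,R]$, and so

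$$
D(\alpha)=k^2\tilde\Lambda(R)-\tilde\Lambda(-R)\le k^2\big[\tilde\Lambda(R)-\tilde\Lambda(-R)\big]=2dk^2\int_{-R}^0(g-g_R)\,du .
$$

From $(R-3d)^2\ge0$ we get $2dk^2\le\frac14(R-d)$. Also $\int_{-R}^0[G-G(\alpha)]\,du=\Lambda_0(\alpha)\le\Lambda(\alpha)+d\Delta$ by (2.12). Using (2.9), we find

$$
\begin{aligned}
G(\alpha)D(\alpha)&\le\tfrac14(R-d)g_R\,[\Lambda(\alpha)+d\Delta]\\
&\le\tfrac14[G(x)-G(\alpha)]\Lambda(\alpha)+\tfrac14d\Delta^2
\le\int_\alpha^x\Lambda g\,du+\tfrac14d\Delta_1^2 ,
\end{aligned}
$$

where the last step is the reflected form of (2.4). This implies (2.15).

*Case 2: $x>0$.* Choose $\theta=\min\{2,\psi(\alpha)/\Lambda(\alpha)\}$. Then $D\ge0$ on $[\alpha,x]$. If $x\le R$, then $D(\alpha)=0$ and $D(R)\ge0$, as in Case 1 with the two sides exchanged. So $D\ge0$ on $[-R,R]$ for every $x>0$.

Assume first that $D(\beta)\le0$, so that (2.14) holds. By (2.12),

$$
\int_{-R}^0\Lambda g\,du=\int_0^R\Lambda g\,du+x\Delta^2 .
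$$

Since $\Delta_1\le2\Delta$, the right-hand side of (2.15) is at least $\int_0^R\Lambda g\,du$. If $D(\alpha)=0$, we are done. Otherwise $\theta=2$ and $R<x<2R$, and (2.10) gives

$$
G(\alpha)D(\alpha)\le G(\alpha)\int_R^x[g_R-g(u)](x-u)\,du\le\tfrac16g_R^2R^3\le\int_0^R\Lambda g\,du .
$$

The last inequality holds because $\Lambda(u)\ge\frac12g_R(R-u)^2$ on $[0,R]$. This again proves (2.15).

Assume now that $D(\beta)>0$. Then $x<\beta$, $\theta<2$, $D(\alpha)=0$, and $D\ge0$ on $[\alpha,\beta]$. By (2.13) it remains to show that $\bar G(\beta)D(\beta)<I$.

The quotient $g(x+v)/g(x-v)$ decreases in $v$, since its logarithmic derivative is $\phi(v+x)-\phi(v-x)<0$. By (2.11), the value of $\Lambda/\psi$ at $2x-\alpha$ is therefore at least its value at $\alpha$. This means that $D(2x-\alpha)\le0$. Consequently $\beta-x<x-\alpha$, and so $\psi(\beta)\le\psi(\alpha)$. As $\Lambda(\beta)\ge\frac12\psi(\beta)$, it follows that

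$$
D(\beta)\le\Big(\frac1\theta-\frac12\Big)\psi(\alpha)=\int_\alpha^x[g(u)-g_R](x-u)\,du .
$$

We have $\bar G(\beta)\le G(\alpha)$. Applying (2.9) at the points where $g(u)\ge g_R$, we conclude that

$$
\bar G(\beta)D(\beta)\le\int_\alpha^x[G(u)-G(\alpha)]g(u)(x-u)\,du=\int_\alpha^x\Lambda g\,du<I. \qquad\square
$$

We now return to the sum (2.1). Fix the absolute constant $\omega_0\le\frac13\varepsilon_0$ so small that

$$
(1+v^2)\mathrm e^{-v}\le\tfrac1{16}\varepsilon_0^3\,\mathrm e^{-3\omega_0v}\qquad\text{for all } v\ge\varepsilon_0/(3\omega_0). \tag{2.16}
$$

**Lemma 2.8.** *Let $G,\eta,\omega$ be as in part (I) or part (II) of Theorem 2.4. There is an $\varepsilon\in(0,1)$ with the following property. If $\delta\le\varepsilon$ and the data lie in $\mathcal D_m(\eta,\omega,\delta)$, then at every stationary point with $0<c\le\varepsilon$ the Hessian of $F$ is positive definite, $c\le\delta/\varepsilon$, and $G(u_m)-G(u_1)\ge\varepsilon$.*

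**Proof.** Take any sequence of data and stationary points with $\delta\to0$ and $c\to0$; we omit its index. It suffices to find a subsequence along which the Hessian is positive definite, $c/\delta$ is bounded, and $G(u_m)-G(u_1)$ is bounded away from zero.

Put $\alpha=u_1-\frac12c$ and $\beta=u_m+\frac12c$. Let $f(u)=f_i$ on $[u_i-\frac12c,u_i+\frac12c)$, and let $\mu,\rho$ be the corresponding measures. Let $[q_-,q_+]$ be the central part of $[u_1,u_m]$ of relative length $\omega$. We may assume that $\alpha\to\alpha^*$ and $\beta\to\beta^*$ in $[-\infty,\infty]$.

*Step 1. The limit.* We claim that $\alpha^*<\beta^*$. If $u_1\to\infty$, then $G(u_i)\to1$ uniformly and $g(u_i)$ decreases in $i$. The indices with $f_i\le\frac18$ then carry at least a quarter of $\sum g(u_i)$, which contradicts (2.2) with $\ell=1$. The case $u_m\to-\infty$ is excluded by reflection. If $\alpha^*=\beta^*$ is finite, then (2.2) implies

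$$
m^{-2}\sum_{i=1}^m f_i\big(i-\tfrac12(m+1)\big)\to0 .
$$

Pairing $i$ with $m+1-i$ shows that this contradicts (i) and (ii). The claim follows, and with it the lower bound on $G(u_m)-G(u_1)$.

By Helly's theorem we may assume that $f$ converges pointwise on $(\alpha^*,\beta^*)$ to a nondecreasing function $f^*$. On a cell of length $c$, the error of the midpoint rule for a function $\chi$ is at most $\frac18c^2\int|\chi''|$. Hence (2.2) and dominated convergence show that $(\alpha^*,\beta^*,f^*)$ is stationary.

The numbers $\alpha^*$ and $\beta^*$ are both finite or both infinite. Indeed, if only $\alpha^*$ were finite, then $f^*\le\eta$ on $(\alpha^*,\infty)$, contrary to (2.5) with $\ell=1$. The other case is the reflection of this one.

A direction in the $(a,c)$-plane changes $u_i$ at the rate $\ell(u_i)$, where $\ell$ is affine. Normalize it by $\ell(0)^2+\ell'(0)^2=1$, and put $\psi=g\ell^2$. By (2.2), the second derivative of $F$ in this direction is

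$$
H(\ell)=\sum_{i=1}^m\big\{g(u_i)\psi(u_i)+[G(u_i)-f_i]\psi'(u_i)\big\}.
$$

The midpoint rule and (2.8) give

$$
cH(\ell)=\int\psi\,d\rho+O(c^2), \tag{2.17}
$$

with a constant depending only on $G$.

*Step 2. The use of small increments.* Since $f^*$ is not constant, there are a compact interval $U\subset(\alpha^*,\beta^*)$ and a $\kappa>0$ such that eventually $\mu(U)\ge\kappa$. On $U$ the measure $\mu$ consists of atoms of mass at most $\delta$, spaced $c$ apart. Hence $c/\delta$ is bounded.

Moreover, for every $x$, at least the mass $\frac12\kappa$ in $U$ lies at a distance of at least $\max\{\kappa c/(8\delta),\operatorname{dist}(x,U)\}$ from $x$. Taking for $x$ the zero of $\ell$, we obtain

$$
\int\psi\,d\mu\ge\kappa'(c/\delta)^2, \tag{2.18}
$$

where $\kappa'>0$ is independent of $\ell$ and of the index. For constant $\ell$ this follows by continuity.

*Step 3. The boundary terms.* In case (I) with finite $\alpha^*,\beta^*$, the forms $\int\psi\,d\rho$ converge, by (2.8), to the form of the limit triple. That form is positive definite by Lemma 2.7, and (2.17) completes the proof.

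In the remaining cases we show that eventually

$$
G(\alpha)\psi(\alpha)+\bar G(\beta)\psi(\beta)\le\tfrac12\int\psi\,d\mu . \tag{2.19}
$$

Together with (2.17) and (2.18), this gives $cH(\ell)\ge c^2[\kappa'/(2\delta^2)-O(1)]>0$.

There is a $\sigma\in(0,1)$ such that eventually

$$
\mu([q_--c,-\sigma])\ge\sigma,\qquad\mu([\sigma,q_++c])\ge\sigma. \tag{2.20}
$$

To see this, note that $f\le\eta$ to the left of $q_--c$. In case (I) with infinite $\alpha^*,\beta^*$, Lemma 2.6(a) with $q=0$ shows that $f^*>\frac18$ at some negative point. This gives the first inequality.

In case (II), put $q=G^{-1}(\frac12-\varepsilon_0)$, so that $q\le-\varepsilon_0$ by (1.2). If $\alpha^*,\beta^*$ are finite, Lemma 2.6(b) and its reflection show that $\lim q_-<q<\lim q_+$. So, whether they are finite or not, $q$ satisfies the length condition of Lemma 2.6(b). Therefore $f^*>\frac19$ somewhere to the left of $q$. Since $\frac19-\frac1{10}>\varepsilon_0$, we can take $\sigma=\varepsilon_0$. In both cases the second inequality in (2.20) follows by reflection.

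Put $L=q_+-q_-$ and $K=(1-\omega)/(2\omega)$. Once $c\le\frac12\sigma$, (2.20) shows that $L\ge\sigma$, that both intervals in (2.20) lie in $[-L,L]$, and that $-\alpha,\beta\ge KL$. On one of these two intervals $|\ell|\ge\sigma$. Thus

$$
\int\psi\,d\mu\ge\sigma^3\min_{[-L,L]}g,\qquad\text{while}\qquad\psi(u)\le(1+u^2)g(u).
$$

In case (I) we have $K=1$, so $g(\alpha),g(\beta)\le\min_{[-L,L]}g$. Since $(1+\alpha^2)G(\alpha)\to0$ and $(1+\beta^2)\bar G(\beta)\to0$, (2.19) follows.

In case (II) we have $-\alpha,\beta\ge\Gamma L/(3\omega_0)\ge\varepsilon_0/(3\omega_0)$. By (1.2) and (2.16), each term on the left of (2.19) is at most $\frac1{16}\sigma^3\mathrm e^{-\Gamma L}$, whereas $\int\psi\,d\mu\ge\frac14\sigma^3\mathrm e^{-\Gamma L}$. This proves (2.19). $\square$

**Proof of Theorem 2.4.** Take $\varepsilon$ from Lemma 2.8 and put $\delta_1=\frac12\varepsilon^2$. For data in $\mathcal D_m(\eta,\omega,\delta_1)$, the stationary points with $0<c\le\varepsilon$ are nondegenerate and lie in the compact set

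$$
\{(a,c)\in\mathcal B:\ c\le\tfrac12\varepsilon,\ G(u_m)-G(u_1)\ge\varepsilon\}.
$$

By the implicit function theorem, their number is a locally constant function of the data. Since the class is convex, this number is constant.

To find it, take the exact data $f_i=G(a_0+c_0i)$, where the curve has the values $\eta$ and $1-\eta$ at the ends of the central part. Here $c_0=O(1/m)$, so for large $m$ these data belong to $\mathcal D_m(\eta,\omega,\delta_1)$ and $c_0\le\varepsilon$. With $\ell(u_i)=u_i-a_0-c_0i$, all terms in (2.2) are nonnegative, and they all vanish only if $(a,c)=(a_0,c_0)$. So the number is one.

Choose $\delta\le\delta_1$ so small that $m$ is large enough for this argument and that Lemma 2.5 applies. A global minimizer then exists, and every global minimizer is a stationary point with $0<c<\varepsilon$. Hence it is unique.

It remains to exclude stationary points with $c>\varepsilon$ when $G$ is symmetric, or when $G=G_\gamma$ and $\Gamma\le2$. In these cases there is a $B\ge0$ such that

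$$
g(u+c)\bar G(u+c)\le\tfrac12\bar G(B)\,g(u-c)\qquad\text{for all }u\ge B\text{ and all large }c. \tag{2.21}
$$

For symmetric $G$ take $B=0$. For $G_\gamma$ we have $\lambda_-\le2\lambda_+$, so (1.3) gives $g(w)\ge C^{-1}\mathrm e^{-2\lambda_+|w|}$ for all $w$. For $u,c\ge B$, the left-hand side of (2.21) is then at most $C'\mathrm e^{-4\lambda_+B}g(u-c)$, and any sufficiently large $B$ will do. The same argument applies to the reflection of $G$.

We also use the fact that, because $\phi$ decreases, $g(u+v)/g(u)$ decays at least exponentially as $v\to\infty$, uniformly for $u$ bounded below. The reflected statement holds as well.

Suppose that there is a sequence of data and stationary points with $\delta\to0$ and $c>\varepsilon$. Let $k$ minimize $|u_k|$. We may assume that $f_k\to p$, and then $f_{k+j}\to p$ for every fixed $j$. We may also assume that $c$ converges or tends to infinity.

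Let $c$ converge. The cases $u_1\to\infty$ and $u_m\to-\infty$ are excluded as in Step 1 above, so $u_k$ is bounded. Along a subsequence, (2.2) becomes $\sum_v[G(v)-p]g(v)\ell(v)=0$ for all affine $\ell$, where $v$ runs through an infinite arithmetic progression. This is impossible, because $G-p$ changes sign at most once.

Let $c\to\infty$. For every index $j$, (2.2) gives

$$
\sum_{i\ne j}[G(u_i)-f_i]\,g(u_i)\,(i-j)=0. \tag{2.22}
$$

Take $j=k$. We have $u_{k-1}\le-\frac12c$ if $k>1$, and $u_{k+1}\ge\frac12c$ if $k<m$. The terms with $i<k$, if present, add up to $g(u_{k-1})(p+o(1))$. Those with $i>k$, if present, add up to $g(u_{k+1})(1-p+o(1))$. This contradicts (2.22) if $0<p<1$.

By reflection we may now assume that $p=1$. Then $k>1$, and the same computation excludes $k=m$. Let $j\in\{k,k+1\}$ be the first index with $u_j\ge B$. The terms of (2.22) with $i<j$ add up to at least $g(u_j-c)(\bar G(B)-o(1))$. Since $f_i\le1$, those with $i>j$ add up to at least $-(1+o(1))g(u_j+c)\bar G(u_j+c)$. By (2.21) the total is positive, which is again a contradiction. $\square$

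**Remark 2.9.** For the integral form of the problem, no restriction on the increments is needed to exclude a second stationary point. Let $G$ be regular and symmetric. Let $f:[0,1]\to[0,1]$ be nondecreasing, with $f\le\frac18$ on $[0,\frac13)$ and $f\ge\frac78$ on $(\frac23,1]$. Then $\frac12\int_0^1[G(a+ct)-f(t)]^2dt$ has at most one stationary point in $\mathcal B$.

Indeed, every stationary point is nondegenerate by Lemma 2.7. Extend $f$ by constants, compress its graph slightly towards $t=\frac12$, mollify, and sample finely. This gives data in $\mathcal D_m(\frac18,\frac13,\delta)$ whose step functions converge to $f$ in $L^1$. With time rescaled to $[0,1]$, the functions $F/m$ converge to the integral locally in $C^2$. Two stationary points would therefore persist for large $m$, contrary to Theorem 2.4.

## 3. Nonuniqueness of the best approximation

If the central part is too long, even the global minimizer need not be unique. This happens although the data are exactly $0$ and $1$ outside that part and have arbitrarily small increments.

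**Theorem 3.1.** *Let $G$ be regular, $0<\omega<1$ and $K=(1-\omega)/(2\omega)$. Suppose that for every $x\in\mathbb R$ there is a $v>0$ such that*

$$
\int_{-\infty}^{x-Kv}G^2\,du>\int_{x+v}^\infty\bar G\,du . \tag{3.1}
$$

*Then for every $\delta>0$ and all sufficiently large $m$ there are data in $\mathcal D_m(0,\omega,\delta)$ for which $F$ has at least two global minimizers in $\mathcal B$.*

**Proof.** Put $r=\frac12(1-\omega)$. For $\frac12<p\le1$, let $f^p$ take the values $0,p,1$ on the intervals $[0,r)$, $[r,1-r)$, $[1-r,1]$, respectively. For $x\in\mathbb R$ and $s>0$ define

$$
\Psi_p(x,s)=\int_0^1\Big[G\Big(x+\frac{t-r}s\Big)-f^p(t)\Big]^2dt-\omega(1-p)^2,
$$

$$
\Phi_p(x)=\int_{-\infty}^xG\,du+(2p-1)\int_x^\infty\bar G\,du-V,
$$

where again $V=\int G\bar G\,du$. Letting $s\to0$ shows that $\inf\Psi_p\le0$.

The function $\Phi_p$ attains its minimum, which is continuous and strictly increasing in $p$. This minimum is negative for $p$ near $\frac12$ and positive for $p=1$. So it vanishes for some $p^*\in(\frac12,1)$.

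With $v=\omega/s$, a change of variables gives

$$
\frac1s\Psi_p(x,s)\le\Phi_p(x)-\int_{-\infty}^{x-Kv}G^2\,du+2(1-p)\int_{x+v}^\infty\bar G\,du .
$$

By (3.1), applied at a minimizer of $\Phi_{p^*}$, we have $\inf\Psi_{p^*}<0$. Hence we can fix $p_1\in(p^*,1)$ with $\inf\Psi_{p_1}<0$.

Let $p\ge p_1$. The squared error of the unit step at $y$ exceeds $\omega(1-p)^2$ by at least

$$
\min\{(r-y)_++(2p_1-1)(y-r)_+,\ (2p_1-1)r\}.
$$

The integral form of (2.3) therefore gives

$$
\frac1s\Psi_p(x,s)\ge\mathbb E\min\big\{(x-Z)_++(2p_1-1)(Z-x)_+,\ (2p_1-1)r/s\big\}-V .
$$

By Fatou's lemma, the infimum over $x$ of the right-hand side tends to $\min\Phi_{p_1}>0$ as $s\to0$. Thus there are $\kappa,s_0>0$ such that

$$
\Psi_p(x,s)\ge\kappa s\qquad\text{for all }x\in\mathbb R,\ \ s\le s_0,\ \ p\in[p_1,1]. \tag{3.2}
$$

Also, $\Psi_1$ has a positive lower bound for $s\ge s_0$, because a step cannot be approximated by functions with a fixed Lipschitz constant.

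Now sample $f^p$ at $m$ equidistant points of $[0,1]$. Replace each of the two jumps by a linear rise over $\lceil1/\delta\rceil$ steps inside $(r,1-r)$. For large $m$ this gives data in $\mathcal D_m(0,\omega,\delta)$ which depend continuously on $p$. We may assume that $\delta$ is so small that Lemma 2.5 applies with $\varepsilon=1$.

The integrands have uniformly bounded variation. Hence, in the coordinates $(x,s)$, the functions $2F/m-\omega(1-p)^2$ converge to $\Psi_p$ uniformly in $p,x,s$. Fix a large $m$. By (3.2) and the bounds above, no minimizer has $s=s_0$ for any $p\in[p_1,1]$. The minimizers have $s>s_0$ for $p=p_1$, and $s<s_0$ for $p=1$.

Consider the set of those $p$ for which some minimizer has $s>s_0$, and the set of those $p$ for which some minimizer has $s<s_0$. Both are nonempty. By Lemma 2.5 they are closed and cover $[p_1,1]$. So they have a common point. $\square$

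**Corollary 3.2.** *For every $\delta>0$ and all large $m$, some data in $\mathcal D_m(0,\omega,\delta)$ have two best approximations in each of the following cases:*

(a) *$G$ is the symmetric $S$-function with $g(u)$ proportional to $\mathrm e^{-\cosh u}$, and $\omega>\frac13$;*

(b) *$G=G_\gamma$ and $\omega>1/(1+\Gamma)$;*

(c) *$G$ is the Gompertz function $\exp(-\mathrm e^{-u})$, suitably shifted, and $\omega>0$ is arbitrary.*

**Proof.** Let $v\to\infty$ in (3.1). In (a) the logarithms of the two sides are asymptotic to $-\mathrm e^{Kv-x}$ and $-\frac12\mathrm e^{v+x}$, and $K<1$. In (b) the two sides are of the orders $\mathrm e^{-2K\lambda_-v}$ and $\mathrm e^{-\lambda_+v}$. Since $2K<\Gamma$, (3.1) holds for $G$ or for its reflection. In (c) the reflection of $G$ has an exponential left tail and a doubly exponential right tail, so it satisfies (3.1) for every $K$. $\square$

Thus the constant $\frac13$ in Theorem 2.4(I) and the order $1/\Gamma$ in Theorem 2.4(II) cannot be improved. For the logistic function alone, the best constant lies between $\frac13$ and $\frac12$; we have not determined it. The last example shows that the range $\frac12\le\gamma\le2$ is exact as well.

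**Example 3.3.** Let $G=G_\gamma$ with $\Gamma>2$, and let $\eta,\omega,\delta>0$. After a reflection we may assume that $\lambda_+>2\lambda_-$. Fix $y$ with $0<2y<\min(\eta,\delta)$. For a large fixed $m$, choose data in $\mathcal D_m(\eta,\omega,\delta)$ with $f_3=2y$. We keep $f_3,\dots,f_m$ and redefine $f_1$ and $f_2$.

Consider the curve with $G(u_2)=y$ and a large slope $c$, and put $e_i=G(u_i)-f_i$. Condition (2.2) is equivalent to

$$
g(u_1)e_1=\sum_{i\ge3}(i-2)g(u_i)e_i,\qquad g(u_2)e_2=-\sum_{i\ge3}(i-1)g(u_i)e_i ,
$$

and we use these equations to define $f_1$ and $f_2$. As $c\to\infty$, (1.3) gives $e_2\to0$ and

$$
e_1=O\big(\mathrm e^{-(\lambda_+-\lambda_-)c}\big)=o(G(u_1)).
$$

Hence $f_1$ tends to zero through positive values and $f_2\to y$. For large $c$ the data therefore belong to $\mathcal D_m(\eta,\omega,\delta)$, and the chosen curve is a stationary point of $F$. If $\delta$ is small, Lemma 2.5 shows that it is not the best approximation.
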